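# The exact sampling condition for moment estimation of the driving Lévy process of multivariate CARMA(p,q) processes with p − q ≥ 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable, invertible multivariate CARMA$(p,q)$ process with known coefficients is recorded at times $0,h,\dots,N$. Brockwell and Schlemm showed that, if $Nh\to0$, generalized method of moments estimators of the driving Lévy process behave as if its unit increments had been observed. We determine how far this condition can be relaxed when $p-q\ge2$. We consider models in which the moment function has a bounded continuous $k$th derivative, the Lévy processes have bounded moments of order $2k$, and the usual regularity and identification conditions hold. The Lévy law need not depend smoothly on the parameter. All these models admit $\sqrt N$-consistent estimators if and only if $Nh^k=O((\log N)^k)$. Under this condition a bias-corrected estimator is asymptotically equivalent to the one based on the true increments. The lower bound applies to every estimator. It rests on two Lévy processes whose unit increments are easily told apart, although the sampled CARMA processes they drive have almost the same law.

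## 1. Introduction

A multivariate continuous-time autoregressive moving average (CARMA) process of order $(p,q)$ is the output $Y$ of a linear filter with rational transfer function $Q(z)P(z)^{-1}$, driven by a Lévy process $L$. The polynomials $P$ and $Q$ describe the serial dependence of $Y$. Its jumps and tails come from $L$, so fitting the model includes estimating the law of $L$.

Brockwell, Davis and Yang [3] proposed to reconstruct the increments of $L$ from $Y$ and to treat them as data. Brockwell and Schlemm [4] developed this method for multivariate processes observed at times $0,h,\dots,N$. Their main result [4, Theorem 6.5] concerns generalized method of moments (GMM) estimators. It assumes that, for some $k$, the moment function has a bounded $k$th derivative and $L(1)$ has $2k$ moments. If $Nh\to0$, the estimator then has the same limit law as the one computed from the true unit increments. They also ask whether high-frequency sampling can be avoided.

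Since then, Ferrazzano and Fuchs [5] have recovered the increments consistently without knowledge of the orders. Belomestny, Panov and Woerner [2] have obtained upper bounds for estimating a smooth Lévy density from a moving average sampled at a fixed frequency. We know of no earlier lower bound for the sampling frequency in the problem of [4].

We show that, for $p-q\ge2$, the exact condition is
$$Nh^k=O\big((\log N)^k\big).\tag{1.1}$$
We work with the *$k$-admissible* models of Definition 2.1, which is a version of the hypotheses of [4] with bounds uniform in the parameter. If (1.1) holds, every such model has an estimator that is asymptotically equivalent to the one based on the true increments. If (1.1) fails, there is a $k$-admissible model, which also satisfies the hypotheses of [4], in which no estimator is $\sqrt N$-consistent at all interior parameters (Theorem 5.2).

For $k=1$, the condition $Nh\to0$ can therefore be weakened to $Nh=O(\log N)$ and no further. Each additional derivative permits a polynomially coarser grid. For fixed $h$ and any $p>q$, no rate faster than $(\log N)^{-k/2}$ is attainable in all $k$-admissible models (Theorem 5.1). In this generality the question raised in [4] has a negative answer.

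As in [4], the model is constrained through its moment function, and the Lévy law need not be smooth in the parameter. Our counterexample uses this freedom, and it does not exclude better results in a particular smooth family. Corollary 5.3 gives a statement free of any parametrization. If $p-q\ge2$ and $h$ decreases at least polynomially in $N$, the minimax rate for estimating $\mathbb Ef(L(1))$, for the hardest $f$ with $k$ bounded derivatives, is $N^{-1/2}+(h/\log N)^{k/2}$.

The closest argument to our lower bound is that of Jacod and Reiß [6] for integrated volatility. We take from it the idea of two characteristic exponents that agree up to a frequency of order $\sqrt{h^{-1}\log(N/h)}$. In [6], a Gaussian component suppresses all higher frequencies, so the unit increments of the two processes also have almost the same law. Here those laws must differ. We use lattice processes, whose characteristic functions do not decay, and show that the CARMA filter hides the lattice. The main step moves an off-lattice jump, one sampling interval at a time, out of the observation window. The upper bound combines extrapolation of weak errors, as in Talay and Tubaro [10], with deconvolution by an estimated error law, as in Neumann [7].

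### 1.1. Outline of the paper

Section 2 describes the model. Section 3 constructs the two indistinguishable Lévy processes. Section 4 constructs bias-corrected sample moments. The main results are stated and proved in Section 5. Appendix A contains two deterministic lemmas.

### 1.2. Notation

Throughout, $N\ge2$, $1/h$ and $k$ are positive integers. We write $\Delta L_n=L(n)-L(n-1)$ and $w(x)=(1+|x|)^k$. The first unit vector of $\mathbb R^m$ is $e_1$. The $L^s$ norm is $\|\cdot\|_s$, and $\|\sigma\|_{TV}$ is the total mass of $|\sigma|$. Forward differences are
$$\Delta^\nu_\eta f(t)=\eta^{-\nu}\sum_{i=0}^\nu(-1)^{\nu-i}\binom\nu i f(t+i\eta).$$
Positive constants $c,C$ may change from line to line. They do not depend on $N$, $h$, or the quantities $M$ and $U$ introduced below.

## 2. Multivariate CARMA processes and moment models

Let $P$ be a monic $m\times m$ matrix polynomial of degree $p$. Let $Q(z)=B_0+\dots+B_qz^q$ be of size $d\times m$, and put $r=p-q\ge1$. We use the state space form of [4, Section 3]:
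$$dX(t)=AX(t)\,dt+E_p\,dL(t),\qquad Y(t)=\underline BX(t).$$
Here $A$ is the block companion matrix of $P$, of size $\bar p=pm$, while $E_p=(0,\dots,0,I)^T$ and $\underline B=(B_0,\dots,B_q,0,\dots,0)$. The coefficients are known.

**Assumption 1.** All zeros of $\det P$ lie in the open left half-plane.

**Assumption 2.** The matrix $B_q$ has rank $m$. With $B_q^{\sim1}=(B_q^TB_q)^{-1}B_q^T$, all zeros of $\det B_q^{\sim1}Q$ lie in the open left half-plane.

The stationary solution is
$$Y(t)=\int\gamma(t-s)\,dL(s),\qquad\gamma(t)=\underline Be^{At}E_p1_{\{t\ge0\}}.$$
The Laplace transform of $\gamma$ is $QP^{-1}$, so $\gamma(t)=O(t^{r-1})$ as $t\downarrow0$. We call $(Y(0),Y(h),\dots,Y(N))$ the *record*. An estimator is any measurable function of the record.

**Definition 2.1.** A *$k$-admissible model* consists of a compact subset $\Theta$ of a Euclidean space with non-empty interior, Lévy processes $(L_\vartheta)_{\vartheta\in\Theta}$ in $\mathbb R^m$, and a vector-valued moment function $g(x,\vartheta)$, with the following properties.

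1. $\sup_\vartheta\mathbb E|L_\vartheta(1)|^{2k}<\infty$.
2. The functions $D_x^jg$ for $0\le j\le k$, $\nabla_\vartheta g$ and $D_x\nabla_\vartheta g$ exist and are jointly continuous. Moreover, $D_x^kg$ is bounded and $|\nabla_\vartheta g|+|D_x\nabla_\vartheta g|\le Cw(x)$.
3. For every interior point $\vartheta_0$, the only solution of $\mathbb Eg(L_{\vartheta_0}(1),\vartheta)=0$ is $\vartheta=\vartheta_0$. The covariance matrix $\Omega_0$ of $g(L_{\vartheta_0}(1),\vartheta_0)$ is positive definite, and $G_0=-\mathbb E\nabla_\vartheta g(L_{\vartheta_0}(1),\vartheta_0)$ has full column rank.

Fix a positive definite matrix $W$ and write $|x|_W^2=x^TWx$. Put $\bar T_Nf=N^{-1}\sum_{n=1}^Nf(\Delta L_n)$. The GMM estimator based on the true increments is
$$\vartheta_N^*=\operatorname{argmin}_{\vartheta\in\Theta}|\bar T_Ng(\cdot,\vartheta)|_W .$$
It is $\sqrt N$-consistent and asymptotically normal at interior parameters [8, Theorems 2.6 and 3.4].

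## 3. Two Lévy processes that the record cannot separate

This section uses only Assumption 1.

### 3.1. Construction

Fix a smooth, real, even, $4\pi$-periodic function $\chi$ with
$$\chi=0\ \text{ on }[-\pi-1,\pi+1],\qquad\chi=1\ \text{ on }[2\pi-1,2\pi+1].$$
Then $\chi$ is constant on $[j\pi-1,j\pi+1]$ for every integer $j$. Since $\chi(0)=0$, its Fourier series can be written as
$$\chi(u)=\sum_{j\ge1}a_j(1-\cos(ju/2)),$$
where $a_j$ decreases faster than any power of $j$.

Let $\lambda=\sum|a_j|$. Let $\mu_0$ be the probability measure with mass $a_j^-/(2\lambda)$ at each of the points $\pm j/2$ and its remaining mass at zero. Define $\mu_1$ in the same way from $a_j^+$. Their characteristic functions satisfy $\lambda(\hat\mu_0-\hat\mu_1)=\chi$.

For a positive integer $M$, let $S$ be a compound Poisson process with rate $2M/h$ and symmetric jumps $\pm1$. For $\omega\in[0,1]$, let $\Pi_\omega$ be an independent compound Poisson process with rate $\lambda$ and jump law $(1-\omega)\mu_0+\omega\mu_1$. Put
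$$\Lambda_\omega=S+\Pi_\omega .$$
The characteristic exponent $\psi_\omega$ of $\Lambda_\omega$ is real and $4\pi$-periodic, and
$$\psi_\omega=\psi_0-\omega\chi,\qquad-2\lambda\le\psi_0(2\pi)\le0.\tag{3.1}$$
The $j$th cumulant of $\Lambda_\omega(1)$ is at most $C_jM/h$. By (3.1), the values of $\mathbb E\cos(2\pi\Lambda_\omega(1))$ for $\omega=0$ and $\omega=1$ differ by at least a constant, however large $M$ is.

### 3.2. One sampling interval

Put $b=E_pe_1$, $\mathcal V=\operatorname{span}\{A^jb:j\ge0\}$ and $v(\theta)=e^{Ah\theta}b$. The jumps of $S$ in one sampling interval add to the state a vector distributed as $\int_0^hv(1-s/h)\,dS(s)$. Denote its law on $\mathcal V$ by $\rho$. Let $\sigma_\theta$ be the image of the signed measure $\mu_0-\mu_1$ under $x\mapsto xv(\theta)$.

**Lemma 3.1.** *For all $\theta,\theta'\in[0,1]$ and $z\in\mathcal V$:*

*i) $\|\rho*(\sigma_\theta-\sigma_{\theta'})\|_{TV}\le Ch^{-C}e^{-cM}$;*

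*ii) $\|\rho(\cdot-z)-\rho\|_{TV}\le Ce^{-cM}+Ch^{-C}|z|$;*

*iii) $\|\rho*\sigma_\theta\|_{TV}\le C_he^{-c_hM}$, with constants that depend on $h$.*

*Proof.* Except with probability at most $e^{-cM}$, the interval contains at least $M$ jumps. On that event the conditional law has a convolution factor $\rho_M$, the law of $\sum_{i\le M}\pm v(\theta_i)$ with independent signs and independent uniform $\theta_i$. It therefore suffices to prove the bounds for $\rho_M$. Its characteristic function on $\mathcal V$ is $\varphi^M$, where
$$\varphi(\xi)=\int_0^1\cos u_\xi(s)\,ds,\qquad u_\xi(s)=\langle\xi,v(s)\rangle .$$
Lemma A.1 gives $|\varphi(\xi)|\le C(h^{\bar p}|\xi|)^{-1/\bar p}$. With $M_0=\bar p(\bar p+2)$, it follows that
$$\int_{\mathcal V}(1+|\xi|)\,|\varphi(\xi)|^{M_0}\,d\xi\le Ch^{-C}.\tag{3.2}$$
We may assume $M\ge M_0$, since the claims are trivial otherwise. The measure $\rho_{M_0}$ is supported in a fixed ball. By (3.2) it has a $C^1$ density whose gradient is bounded by $Ch^{-C}$. This proves ii).

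The Fourier transform of $\rho_M*(\sigma_\theta-\sigma_{\theta'})$ is
$$\lambda^{-1}\varphi(\xi)^M\big[\chi(u_\xi(\theta))-\chi(u_\xi(\theta'))\big].$$
We claim that $|\varphi(\xi)|\le1-c$ wherever the bracket is non-zero. If $\max_{[0,1]}|u_\xi'|\ge1/2$, this follows from Lemma A.1. Otherwise the range of $u_\xi$ has length less than $1/2$. If it came within $1/2$ of a point $j\pi$, it would lie in $[j\pi-1,j\pi+1]$, and the bracket would vanish. Hence $|\cos u_\xi|\le\cos(1/2)$ on $[0,1]$, and the claim follows.

By the claim and (3.2), the signed measure has a density bounded by $Ch^{-C}e^{-cM}$. By Markov's inequality, its variation outside the ball of radius $R\ge1$ is at most $CM/R$. Its norm is therefore at most $CR^{\bar p}h^{-C}e^{-cM}+CM/R$. The choice $R=e^{cM/(\bar p+1)}$ gives i).

For iii), note that $\chi(u_\xi(\theta))\ne0$ forces $|\xi|\ge c$. Lemma A.1 then gives $|\varphi(\xi)|\le1-c_h$, and the preceding paragraph applies. ∎

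### 3.3. The whole record

**Proposition 3.2.** *Let Assumption 1 hold and let $p-q\ge2$. There is a constant $C_0$ such that, for $M=\lceil C_0\log(N/h)\rceil$, the laws of the records driven by $\Lambda_0e_1$ and $\Lambda_1e_1$ differ by at most $1/N$ in total variation. For $p-q=1$ the same holds with $C_0$ depending on $h$.*

*Proof.* Let $\mathcal P$ be the law of the record driven by $Se_1$. An additional jump $xe_1$ at time $t$ adds $x\,y(t)$ to the record, where
$$y(t)=\big(\gamma(jh-t)e_1\big)_{0\le j\le N/h}.$$
Let $\Sigma_t$ be the image of $\mu_0-\mu_1$ under $x\mapsto x\,y(t)$.

**Step 1: moving one jump.** For an integer $i\le N/h$, define the linear map
$$R_iz=\big(1_{\{j\ge i\}}\underline Be^{A(j-i)h}z\big)_{0\le j\le N/h}.$$
The jumps of $S$ in $((i-1)h,ih]$ are independent of its other jumps. Thus the image of $\rho$ under $R_i$ is a convolution factor of $\mathcal P$. Moreover,
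$$y((i-\theta)h)=R_iv(\theta),\qquad0\le\theta<1.\tag{3.3}$$
If $p-q\ge2$, then $\gamma(0)=0$, so (3.3) also holds at $\theta=1$. Lemma 3.1 i) now gives
$$\|\mathcal P*(\Sigma_t-\Sigma_{t'})\|_{TV}\le Ch^{-C}e^{-cM}$$
whenever $t$ and $t'$ belong to the same *closed* sampling interval. Since $y(N)=0$ and $\mu_0-\mu_1$ has total mass zero, we have $\Sigma_N=0$. Summing over the intervals between $t$ and $N$ yields
$$\|\mathcal P*\Sigma_t\|_{TV}\le C(N+M)h^{-C}e^{-cM},\qquad-M\le t\le N.\tag{3.4}$$
If $p-q=1$, then (3.4) follows from (3.3) and Lemma 3.1 iii), with constants that depend on $h$.

**Step 2: the remote past.** The jumps of $\Pi_\omega$ before time $-M$ add $R_0\zeta$ to the record, where
$$\zeta=\int_{-\infty}^{-M}e^{-As}b\,d\Pi_\omega(s)\in\mathcal V,\qquad\mathbb E|\zeta|\le Ce^{-cM}.$$
Condition on $\zeta$ and apply Lemma 3.1 ii) to the interval $(-h,0]$. This shows that deleting these jumps changes the law of the record by at most $Ch^{-C}e^{-cM}$.

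**Step 3: replacement.** Give $\Pi_0$ and $\Pi_1$ the same Poisson times in $[-M,N]$, and condition on these times. Change the jump law from $\mu_0$ to $\mu_1$ at one time after another. The change at time $t$ alters the law of the record by $\mathcal P*\Sigma_t$ convolved with a probability measure, so (3.4) bounds its norm. The expected number of changes is $\lambda(N+M)$.

Altogether the distance is at most $C(N+M)^2h^{-C}e^{-cM}$. This is at most $1/N$ if $C_0$ is large. ∎

## 4. Bias-corrected moments from discrete observations

In this section Assumptions 1 and 2 hold, $r\ge1$ is arbitrary, and $h$ is sufficiently small. Constants depend on $L$ only through an upper bound for $\mathbb E|L(1)|^{2k}$.

### 4.1. Approximate increments

We begin with a variant of the recovery formula of [4, Theorem 4.3]. Since $B_q^{\sim1}Q$ is monic, partial fractions give
$$z^{-1}P(z)\big[B_q^{\sim1}Q(z)\big]^{-1}B_q^{\sim1}=\sum_{\nu=0}^{r-1}C_\nu z^\nu+\int_0^\infty e^{-zs}\kappa(s)\,ds,$$
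with matrices $C_\nu$. By Assumption 2, $\kappa$ is a constant plus an exponentially decaying exponential polynomial. We set $\kappa=0$ on $(-\infty,0)$. Multiplying on the right by $QP^{-1}$ and inverting the Laplace transform, we get
$$\sum_{\nu<r}C_\nu\gamma^{(\nu)}(\tau)+\int_0^\tau\kappa(\tau-s)\gamma(s)\,ds=I,\qquad\tau>0.\tag{4.1}$$

For a small mesh $\eta\in h\mathbb N$, a length $t\in\eta\mathbb N\cap[r\eta,2]$ and a starting point $a\in h\mathbb N_0$, define
$$\tilde L_a^{\eta,t}=\sum_{\nu<r}C_\nu\big[\Delta_\eta^\nu Y(a+t)-\Delta_\eta^\nu Y(a)\big]+\eta\sum_{l\ge0}\big[\kappa(l\eta)-\kappa(l\eta-t)\big]Y(a+t-l\eta).$$
Let $\hat L_a^{\eta,t}$ be the same expression with $Y$ replaced by zero at negative times. It is computable from the record if $a+t+r\eta\le N$. Inserting the moving average representation of $Y$ gives
$$\tilde L_a^{\eta,t}=\int F_{\eta,t}(a+t-s)\,dL(s),\qquad F_{\eta,t}(\tau)=\Gamma_\eta(\tau)-\Gamma_\eta(\tau-t),$$
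where
$$\Gamma_\eta(\tau)=\sum_{\nu<r}C_\nu\Delta_\eta^\nu\gamma(\tau)+\eta\sum_{l\ge0}\kappa(l\eta)\gamma(\tau-l\eta).$$

The function $\Gamma_\eta$ vanishes below $-r\eta$. Lemma A.2 shows that
$$\begin{aligned}\Gamma_\eta(-\theta\eta)&=\Gamma^-(\theta,\eta),&&0<\theta\le r,\\ \Gamma_\eta(\sigma+\theta\eta)&=\Gamma^+(\sigma,\theta,\eta),&&\sigma\in\eta\mathbb N_0,\ 0\le\theta<1,\end{aligned}\tag{4.2}$$
where $\Gamma^\pm$ are smooth in $(\sigma,\eta)$ up to $\eta=0$, and $\Gamma^+(\sigma,\theta,0)=I$.

Let $H(\theta)$ equal $0$ for $\theta<-r$, $\Gamma^-(-\theta,0)$ for $-r\le\theta<0$, and $I$ for $\theta\ge0$. The leading part of $\tilde L_a^{h,t}$ is
$$Z_a^t=\int F_t^\circ(a+t-s)\,dL(s),\qquad F_t^\circ(\tau)=H(\tau/h)-H((\tau-t)/h).$$
It depends only on the increments of $L$ in $[a,a+t+rh]$.

**Lemma 4.1.** *The following hold.*

*i) $\|\hat L_a^{\eta,t}-\tilde L_a^{\eta,t}\|_{2k}\le Cte^{-ca}$ and $\|\tilde L_a^{h,t}-Z_a^t\|_{2k}\le Ch$.*

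*ii) If $\eta+|t-1|=O(h)$, then $\|\tilde L_n^{\eta,t}-\Delta L_{n+1}\|_{2k}\le Ch^{1/(2k)}$.*

*iii) Let $\varepsilon$ be a copy of $Z_0^{rh}$ that is independent of $L$. Then $\mathbb E|\varepsilon|^2+\mathbb E|\varepsilon|^{2k}\le Ch$, and $Z_a^{1+rh}$ has the law of $L(1)+\varepsilon$.*

*Proof.* Kunita's inequality [1, Theorem 4.4.23], together with the elementary bounds for the drift and the Gaussian part, gives for deterministic $F$
$$\Big\|\int F\,dL\Big\|_{2j}\le C\big(\|F\|_1+\|F\|_2+\|F\|_{2j}\big),\qquad1\le j\le k.$$
The first bound in i) follows from $|\kappa(s+t)-\kappa(s)|\le Cte^{-cs}$ for $s\ge0$. Lemma A.2 gives $|F_{h,t}(\tau)-F_t^\circ(\tau)|\le Che^{-c|\tau|}$, which proves the second. In ii), the difference of the kernels is bounded, and it is $O(he^{-c|\tau|})$ outside a set of measure $O(h)$.

The kernel $F_{rh}^\circ$ is bounded and is supported in an interval of length $2rh$. This gives the moment bound in iii). Finally, $F_{1+rh}^\circ$ arises from $F_{rh}^\circ$ by inserting an interval of length one on which the kernel equals $I$. The identity in law follows from stationarity and independence of increments. ∎

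Part iii) says that the error of a long window is, in law, an independent additive error, and that short windows provide a sample from it.

### 4.2. Band-limited functions

Fix a real, even Schwartz function $K$ whose Fourier transform equals one on the ball of radius $1/2$ and vanishes outside the unit ball. For $U\ge1$ put $K_U(x)=U^mK(Ux)$ and $f_U=f*K_U$. All moments of $K$ of positive order vanish. If $D^kf$ is bounded and continuous, Taylor's formula and dominated convergence therefore give
$$\|f_U-f\|_\infty\le CU^{-k}\|D^kf\|_\infty,\qquad U^k(f_U-f)\to0\ \text{ pointwise as }U\to\infty.\tag{4.3}$$

Let $\mathcal B_U$ be the Banach space of continuous functions $G$ with $\|G\|_w=\sup|G|/w<\infty$ whose distributional Fourier transform is supported in the closed ball of radius $U$. For $G\in\mathcal B_U$ we have $G=G*K_{4U}$. This gives Bernstein's inequality $\|D^jG\|_w\le C_jU^j\|G\|_w$. Hence the translations $\mathsf t_yG=G(\cdot+y)$ depend smoothly on $y$ in operator norm, with $\|D_y^j\mathsf t_y\|\le C_jU^jw(y)$.

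Let $L$ have mean $\mu$, Gaussian covariance $\Sigma$ and Lévy measure $\nu^L$. For an $m\times m$ matrix $\Xi$, the generator of $\Xi L$ is
$$\Phi(\Xi)=\langle\Xi\mu,\nabla\rangle+\tfrac12\langle\nabla,\Xi\Sigma\Xi^T\nabla\rangle+\int\big(\mathsf t_{\Xi y}-1-\langle\Xi y,\nabla\rangle\big)\,\nu^L(dy).$$
It is a bounded operator on $\mathcal B_U$, and $\Phi(0)=0$. The map $\Phi$ is $C^k$, and on bounded sets of matrices
$$\|D^j\Phi(\Xi)\|\le CU^{\max(2,j)},\qquad0\le j\le k.\tag{4.4}$$
Indeed, the $j$th derivative of the integrand is bounded by $CU^{\max(2,j)}|y|^2$ for $|y|\le1$, and by $CU^{\max(1,j)}|y|^{2k}$ for $|y|>1$.

If $F$ is bounded and integrable, then $\int F\,dL$ has the law at time one of a Lévy process with generator $\int\Phi(F(\tau))\,d\tau$. Since this operator is bounded, Dynkin's formula gives
$$\mathbb E\,\mathsf t_{\int F\,dL}=\exp\int\Phi(F(\tau))\,d\tau\qquad\text{on }\mathcal B_U.\tag{4.5}$$
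All these operators commute.

### 4.3. Extrapolation at low frequencies

Let $J=\lfloor k/2\rfloor+1$, so that $J\le k<2J$. For $1\le j\le J$ and $0\le i<J$, put
$$t_{ji}=\big(\lfloor1/(jh)\rfloor+i\big)jh .$$
For each $j$, take the Lagrange weights for evaluation at $t=1$ from the nodes $t_{ji}$. Multiply them by the Lagrange weights for evaluation at $\eta=0$ from the nodes $h,\dots,Jh$. The resulting weights $c_{ji}$ are bounded uniformly in $h$, and
$$\sum_{j,i}c_{ji}\,\mathfrak p(jh,t_{ji})=\mathfrak p(0,1)\tag{4.6}$$
for every polynomial $\mathfrak p(\eta,t)$ of degree less than $J$.

**Proposition 4.2.** *If $1\le U\le h^{-1/2}$ and $G\in\mathcal B_U$, then*
$$\Big|\sum_{j,i}c_{ji}\,\mathbb EG\big(\tilde L_a^{jh,t_{ji}}\big)-\mathbb EG(L(1))\Big|\le C(hU^2)^J\|G\|_w .$$

*Proof.* Let $\eta+|t-1|=O(h)$ and $\mathcal A_{\eta,t}=\int\Phi(F_{\eta,t}(\tau))\,d\tau$. By (4.2), $\mathcal A_{\eta,t}$ is the integral over $\theta\in[0,1)$ of
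$$\begin{aligned}&\eta\sum_{l=1}^r\Big[\Phi\big(\Gamma^-(l-\theta,\eta)\big)+\Phi\big(\Gamma^+(t-l\eta,\theta,\eta)-\Gamma^-(l-\theta,\eta)\big)\Big]\\&\quad+\eta\sum_{0\le\sigma<t-r\eta}\Phi\big(\Gamma^+(\sigma,\theta,\eta)\big)+\eta\sum_{\sigma\ge0}\Phi\big(\Gamma^+(t+\sigma,\theta,\eta)-\Gamma^+(\sigma,\theta,\eta)\big),\end{aligned}$$
where $\sigma$ runs through multiples of $\eta$. In the last sum, the argument of $\Phi$ and its derivatives in $(\sigma,\eta,t)$ are $O(e^{-c\sigma})$ by Lemma A.2.

To the two sums over $\sigma$ apply the Euler–Maclaurin formula
$$\eta\sum_{0\le\sigma<T}\phi(\sigma)=\int_0^T\phi+\sum_{l=1}^{J-1}\frac{\mathsf b_l\eta^l}{l!}\big[\phi^{(l-1)}\big]_0^T+O\Big(\eta^J\int_0^T\|\phi^{(J)}\|\Big),$$
in which $\mathsf b_l$ are the Bernoulli numbers. Apart from the remainder, each resulting term is $\eta^l$ times a function of the continuous variables $(\eta,t)$ that involves derivatives of $\Phi$ of order at most $l$. Expand this function at $(0,1)$ by Taylor's formula, with a remainder of order $J-l$.

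The constant term of the whole expansion is $\int_0^1\Phi(I)\,d\sigma=\Phi(I)$. The terms of degree $n$ involve derivatives of $\Phi$ of order at most $n$, and the remainders involve derivatives of order at most $J$. By (4.4),
$$\mathcal A_{\eta,t}=\Phi(I)+\sum_{1\le l+l'<J}\eta^l(t-1)^{l'}\Psi_{ll'}+O\big((hU^2)^J\big),\qquad\|\Psi_{ll'}\|\le CU^{2(l+l')},$$
where the operators $\Psi_{ll'}$ do not depend on $(\eta,t)$.

We have $hU^2\le1$ and $\|e^{\Phi(I)}\|\le\mathbb Ew(L(1))$. Therefore, up to $O((hU^2)^J)$, the operator $e^{\mathcal A_{\eta,t}}$ is a polynomial in $(\eta,t)$ of degree less than $J$, with value $e^{\Phi(I)}$ at $(0,1)$. The claim follows from (4.5) and (4.6). ∎

### 4.4. Deconvolution at high frequencies

From now on let
$$\beta=\frac1{2m+2},\qquad\alpha=\frac\beta{k+4},\qquad V=h^{-1/2+\alpha},\qquad U=\Big(\frac{c_0\log(1/h)}h\Big)^{1/2}.$$
Let $\mathcal E=\mathbb E\,\mathsf t_\varepsilon$, acting on $\mathcal B_U$. By (4.4) and (4.5), $\mathcal E$ is the exponential of an operator of norm at most $ChU^2$. We fix $c_0$ so small that $\|\mathcal E^{-1}\|\le h^{-\alpha}$.

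We estimate $\mathcal E$ by
$$\hat{\mathcal E}=\frac1{n_0}\sum_{l=0}^{n_0-1}\mathsf t_{\hat\varepsilon_l},\qquad\hat\varepsilon_l=\hat L_{2rlh}^{h,rh},\qquad n_0=\Big\lfloor\frac1{2rh}\Big\rfloor .$$
This operator multiplies Fourier transforms by the empirical characteristic function of the $\hat\varepsilon_l$. It is invertible on $\mathcal B_U$ exactly when that function has no zero in the closed ball of radius $U$. Otherwise we put $\hat{\mathcal E}^{-1}=0$.

**Lemma 4.3.** *With probability at least $1-Ch^{\alpha/2}$,*
$$\|\hat{\mathcal E}^{-1}\|\le2h^{-\alpha}\qquad\text{and}\qquad\|\hat{\mathcal E}^{-1}-\mathcal E^{-1}\|\le2h^{(k+1)\alpha}.$$

*Proof.* We have $\|\mathsf t_x-\mathsf t_y\|\le CU|x-y|(w(x)+w(y))$. By Lemma 4.1 i) and the Cauchy–Schwarz inequality, replacing $\hat\varepsilon_l$ by $Z_{2rlh}^{rh}$ changes $\hat{\mathcal E}$ by $O(Uh)$ in expected norm. The new variables are independent copies of $\varepsilon$.

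Cover the ball of radius $R=h^{1/2-\beta}$ by $O(h^{-2m\beta})$ disjoint cubes of side $h^{1/2+\beta}$. The remaining error has three parts.

- Values outside the cubes contribute at most $C\,\mathbb E(|\varepsilon|^2/R^2+|\varepsilon|^{2k})\le Ch^{2\beta}$.
- Moving each other value to the centre of its cube costs at most $CUh^{1/2+\beta}$.
- The expected absolute errors of the empirical cube frequencies sum to at most $C(h^{-2m\beta}/n_0)^{1/2}\le Ch^\beta$.

Thus $\mathbb E\|\hat{\mathcal E}-\mathcal E\|\le Ch^\beta\sqrt{\log(1/h)}$. By Markov's inequality, $\|\hat{\mathcal E}-\mathcal E\|\le h^{\beta-\alpha}$ with the stated probability. Both bounds now follow from the Neumann series, because $\beta-3\alpha=(k+1)\alpha$. ∎

### 4.5. The corrected sample mean

Define
$$T_{N,h}f=\frac1{N-1}\sum_{n=0}^{N-2}\Big[\sum_{j,i}c_{ji}\,f_V\big(\hat L_n^{jh,t_{ji}}\big)+\big(\hat{\mathcal E}^{-1}(f_U-f_V)\big)\big(\hat L_n^{h,1+rh}\big)\Big].\tag{4.7}$$
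This is the integral of $f$ against a real Schwartz function that is computed from the record.

**Theorem 4.4.** *Let Assumptions 1 and 2 hold, let $\mathbb E|L(1)|^{2k}\le C$, and let $N\to\infty$ and $h\to0$.*

*i) If $f\in C^k$ and $|D^jf(x)|\le C(1+|x|)^{k-j}$ for $0\le j\le k$, then, uniformly in such $f$ and $L$,*
$$T_{N,h}f-\bar T_Nf=\mathbb E(f_U-f)(L(1))+O_P(h^{k/2+\alpha})+o_P(N^{-1/2}).$$

*ii) The supremum of $|T_{N,h}f-\bar T_Nf|$ over all $f\in C^1$ with $\|f\|_w+\|Df\|_w\le1$ tends to zero in probability.*

*Proof.* **Step 1: the first term of (4.7).** Since $|Df_V(x)|\le C(1+|x|)^{k-1}$, Hölder's inequality gives
$$\|f_V(Z)-f_V(Z')\|_2\le C\|Z-Z'\|_{2k}\tag{4.8}$$
for random vectors $Z,Z'$ in a bounded subset of $L^{2k}$. By Lemma 4.1 i), replacing $\hat L$ by $\tilde L$ therefore costs $O_P(1/N)$.

Fix $j$ and $i$, and consider the stationary sequence
$$\xi_n=f_V\big(\tilde L_n^{jh,t_{ji}}\big)-f(\Delta L_{n+1}).$$
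By (4.3), (4.8) and Lemma 4.1 ii), $\|\xi_0\|_2\to0$. The variable $\xi_0$ depends only on increments of $L$ before time $2$. For $n\ge2$, delete the integral over $(-\infty,2]$ from $\tilde L_n^{jh,t_{ji}}$. This changes $\xi_n$ by $O(e^{-cn})$ in $L^2$ and makes it independent of $\xi_0$. Hence $|\operatorname{Cov}(\xi_0,\xi_n)|\le C\|\xi_0\|_2e^{-cn}$, and the average of the $\xi_n$ equals $\mathbb E\xi_0+o_P(N^{-1/2})$.

To compute the mean, write $V=2^{l_0}V_0$ with $1\le V_0<2$, and decompose
$$f_V=f_{V_0}+\sum_{l=1}^{l_0}\big(f_{2^lV_0}-f_{2^{l-1}V_0}\big).$$
The term with index $l\ge0$ belongs to $\mathcal B_{2^lV_0}$ and has norm $O(2^{-lk})$. Proposition 4.2 bounds the total extrapolation error by
$$C\sum_{l\le l_0}2^{-lk}(h4^l)^J\le Ch^JV^{2J-k}\le Ch^{k/2+\alpha}.$$
Since $\sum c_{ji}=1$, the first term of (4.7) averages to
$$\bar T_Nf+\mathbb E(f_V-f)(L(1))+O(h^{k/2+\alpha})+o_P(N^{-1/2}).\tag{4.9}$$

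**Step 2: the second term.** Put $G=f_U-f_V\in\mathcal B_U$ and $G^*=\mathcal E^{-1}G$. By (4.3),
$$\|G\|_w\le Ch^{k/2-k\alpha},\qquad\|G^*\|_w\le Ch^{k/2-(k+1)\alpha}\le Ch^{1/4}.$$
The average of $w(\hat L_n^{h,1+rh})$ is $O_P(1)$. By Lemma 4.3, replacing $\hat{\mathcal E}^{-1}G$ by $G^*$ thus costs $O_P(h^{k/2+\alpha})$. This estimate needs no independence between $\hat{\mathcal E}$ and the long windows.

Next,
$$|G^*(x)-G^*(y)|\le C\|G^*\|_w\min(1,U|x-y|)\,(w(x)+w(y)).$$
By Lemma 4.1 i), replacing $\hat L_n^{h,1+rh}$ by $Z_n^{1+rh}$ costs, in $L^1$, at most
$$C\|G^*\|_w\Big(Uh+\frac{\log U}N\Big)=O(h^{k/2+\alpha})+O(1/N).$$
The variables $G^*(Z_n^{1+rh})$ are 1-dependent and have variance $O(h^{1/2})$. By Lemma 4.1 iii), their mean is $\mathbb E(\mathcal EG^*)(L(1))=\mathbb EG(L(1))$. The second term of (4.7) therefore averages to
$$\mathbb E(f_U-f_V)(L(1))+O_P(h^{k/2+\alpha})+o_P(N^{-1/2}).$$
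Adding (4.9) proves i).

**Step 3: proof of ii).** For these functions, $\|f_V-f\|_w+\|f_U-f_V\|_w\le C/V$. The second term of (4.7) thus averages to $O_P(h^{-\alpha}/V)=o_P(1)$, uniformly in $f$. In the first term we may replace $f_V$ by $f$, at a cost of $O_P(1/V)$. The claim now follows from $|f(x)-f(y)|\le|x-y|(w(x)+w(y))$, Lemma 4.1 and the Cauchy–Schwarz inequality. ∎

## 5. The sampling condition for generalized method of moments estimation

The two processes of Section 3 depend on $N$. We first combine infinitely many such pairs into one fixed model. This gives a lower bound at a fixed parameter value.

**Theorem 5.1.** *Let Assumption 1 hold, and suppose that $p-q\ge2$ or that $h_N$ is constant. Let $s_N>0$ be such that*
$$\limsup_{N\to\infty}s_N\Big(\frac{h_N}{\log(N/h_N)}\Big)^{k/2}=\infty .$$
*Then there is a $k$-admissible model with the following property. For every sequence of estimators $\hat\vartheta_N$, there is an interior parameter $\vartheta_0$ under which $s_N(\hat\vartheta_N-\vartheta_0)$ is not tight.*

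*In this model $\Theta$ is an interval and $g(x,\vartheta)=f(x^1)-\vartheta$, where the derivatives of $f$ of orders $1,\dots,k$ are bounded and continuous. The processes $L_\vartheta$ are symmetric, have all moments, and depend on $\vartheta$ continuously in law.*

*Proof.* **Step 1: the scales.** Put $v_N=h_N^{-1}\log(N/h_N)$, which tends to infinity. Let $K_0\ge2$ be a constant to be fixed below, and let $\delta_0=1$. Given $\delta_{i-1}$, choose $N_i$, and let $\delta_i$ be the largest integer power of two with
$$\delta_i^2v_{N_i}\le\delta_{i-1}^2.\tag{5.1}$$
Since $s_Nv_N^{-k/2}$ is unbounded, we can choose the $N_i$ increasing and such that
$$\delta_i\le\delta_{i-1}/K_0,\qquad s_{N_i}2^{-i}\delta_i^k\ge i.\tag{5.2}$$

Let $\Lambda^{(i)}_\omega$ be the processes of Proposition 3.2 for $(N_i,h_{N_i})$, taken independent for different $i$. Denote their exponents by $\psi_\omega^{(i)}$. For $\omega\in[0,1]^{\mathbb N}$, put
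$$L^\omega=\sum_{i\ge1}\delta_i\Lambda^{(i)}_{\omega_i}.$$
By (5.1), the series converges in $L^2$, and the cumulants of $L^\omega(1)$ of each order are bounded uniformly in $\omega$.

**Step 2: the model.** At $u_i=2\pi/\delta_i$, the exponent of $L^\omega$ is $\sum_j\psi^{(j)}_{\omega_j}(2\pi\delta_j/\delta_i)$. The terms with $j<i$ vanish, because their arguments lie in $4\pi\mathbb Z$. For $j>i$ the argument is at most $\pi$, so the term does not depend on $\omega_j$. By (5.1), these terms have absolute sum at most $C\sum_{j>i}\delta_{j-1}^2/\delta_i^2\le2C$. Together with (3.1), this gives
$$\mathbb E\cos(u_iL^\omega(1))=c_ie^{-\omega_i},\qquad c\le c_i\le1,$$
where $c_i$ does not depend on $\omega$ and $c$ does not depend on $K_0$.

Define
$$f(x)=x+\sum_{i\ge1}2^{-i}\delta_i^k\cos(u_ix).$$
Its derivatives of orders $1,\dots,k$ are bounded and continuous, and
$$\vartheta(\omega):=\mathbb Ef(L^\omega(1))=\sum_id_ie^{-\omega_i},\qquad d_i=2^{-i}\delta_i^kc_i .$$
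Fix $K_0$ so large that $d_{i+1}\le d_i/3$. Then $\omega\mapsto\vartheta(\omega)$ maps $\{0,1\}^{\mathbb N}$ homeomorphically onto a Cantor set. Let $\Theta$ be its convex hull.

Each $e^{-\omega_i}$ is a continuous function on the Cantor set. Extend it affinely across the gaps. This defines a continuous map $\vartheta\mapsto\omega(\vartheta)$ on $\Theta$ with $\sum_id_ie^{-\omega_i(\vartheta)}=\vartheta$. Put $L_\vartheta=L^{\omega(\vartheta)}e_1$. At any given frequency its exponent involves only finitely many $\omega_i$, so its law is continuous in $\vartheta$.

We have $\mathbb Eg(L_{\vartheta_0}(1),\vartheta)=\vartheta_0-\vartheta$ and $G_0=1$. By symmetry, the odd and even parts of $f$ are uncorrelated, so $\Omega_0\ge\mathbb E|L_{\vartheta_0}(1)|^2>0$. The model is therefore $k$-admissible.

**Step 3: failure of every estimator.** For $\omega\in\{0,1\}^{\mathbb N}$, put
$$\pi_i(\omega)=\mathbb P_{\vartheta(\omega)}\big(|\hat\vartheta_{N_i}-\vartheta(\omega)|>d_i/4\big).$$
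Suppose that $\omega$ and $\omega'$ differ only in coordinate $i$. Their parameters are then more than $d_i/2$ apart. Their records at horizon $N_i$ arise from the two records of Proposition 3.2 by multiplying by $\delta_i$ and adding a common independent term. Hence
$$\pi_i(\omega)+\pi_i(\omega')\ge1-1/N_i .$$
Average over uniformly distributed $\omega$. Fatou's lemma, applied to $1-\pi_i$, shows that $\limsup_i\pi_i$ has mean at least $1/2$. So $\limsup_i\pi_i(\omega)\ge1/2$ on a set of positive measure. This set contains an $\omega$ for which $\vartheta(\omega)$ is not an endpoint of $\Theta$. Since $s_{N_i}d_i\to\infty$ by (5.2), tightness fails at this parameter. ∎

This model also satisfies the hypotheses on the model in [4, Theorem 6.5], with the same $k$. Indeed, $\nabla_\vartheta g$ is constant, the first $k$ derivatives of $f$ are bounded, and all moments are finite.

Combining the upper and lower bounds gives the main result.

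**Theorem 5.2.** *Let Assumptions 1 and 2 hold, and let $p-q\ge2$. For every $k\ge1$ and every sequence $h_N$ with $1/h_N\in\mathbb N$, the following are equivalent.*

*a) $Nh_N^k=O((\log N)^k)$.*

*b) Every $k$-admissible model has estimators $\hat\vartheta_N$ such that $\sqrt N(\hat\vartheta_N-\vartheta_N^*)\to0$ in probability at every interior parameter.*

*c) Every $k$-admissible model has estimators that are $\sqrt N$-consistent at every interior parameter.*

*Under a), one can take $\hat\vartheta_N=\operatorname{argmin}_{\vartheta\in\Theta}|T_{N,h_N}g(\cdot,\vartheta)|_W$. This estimator uses the family $(L_\vartheta)$ only through an upper bound for its moments of order $2k$.*

*Proof.* Assume a). Then $h\to0$ and $\log(1/h)\ge c\log N$ for large $N$, so $U^{-k}=O(N^{-1/2})$. Also $h^{k/2+\alpha}=o(U^{-k})$. Write
$$\hat m(\vartheta)=T_{N,h}g(\cdot,\vartheta),\qquad\bar m(\vartheta)=\bar T_Ng(\cdot,\vartheta).$$
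Apply Theorem 4.4 i) to the components of $g(\cdot,\vartheta_0)$. By (4.3) and dominated convergence, the expectation on its right-hand side is $o(U^{-k})$. Hence
$$\sqrt N\big(\hat m(\vartheta_0)-\bar m(\vartheta_0)\big)\to0\quad\text{in probability}.\tag{5.3}$$

Differentiation under the integral gives $\nabla\hat m=T_{N,h}\nabla_\vartheta g$. By Theorem 4.4 ii) and the uniform law of large numbers, $\hat m$ and $\bar m$ both converge uniformly in probability to $\mathbb Eg(L_{\vartheta_0}(1),\cdot)$. Their gradients converge uniformly in probability to the continuous function $\mathbb E\nabla_\vartheta g(L_{\vartheta_0}(1),\cdot)$.

By compactness and identification, both minimizers are consistent. They therefore satisfy their first-order conditions with probability tending to one. The mean value theorem and (5.3) then show that $\sqrt N(\hat\vartheta_N-\vartheta_0)$ and $\sqrt N(\vartheta_N^*-\vartheta_0)$ both equal
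$$(G_0^TWG_0)^{-1}G_0^TW\sqrt N\,\bar m(\vartheta_0)+o_P(1).$$
This proves b). Statement b) implies c), because $\vartheta_N^*$ is $\sqrt N$-consistent.

If a) fails, then $Nh_N^k/(\log N)^k\to\infty$ along a subsequence. Along it, $h_N\ge1/N$ eventually, so $\log(N/h_N)\le2\log N$. Theorem 5.1 with $s_N=\sqrt N$ shows that c) fails. ∎

The same arguments give the minimax rate on both sides of the threshold. Let $\mathcal L$ be the class of Lévy processes with $\mathbb E|L(1)|^{2k}\le1$. Let $\mathcal F$ be the class of real $C^k$ functions whose derivatives of orders $0,\dots,k$ are bounded by one.

**Corollary 5.3.** *Let Assumptions 1 and 2 hold, let $p-q\ge2$, and let $h_N\le N^{-a}$ for some $a>0$. Put*
$$\varrho_N=N^{-1/2}+(h_N/\log N)^{k/2}.$$
*Then $T_{N,h_N}f-\mathbb Ef(L(1))=O_P(\varrho_N)$, uniformly in $f\in\mathcal F$ and $L\in\mathcal L$. Conversely, there are $c>0$ and $f_N\in\mathcal F$ such that, for large $N$, every estimator $T$ satisfies*
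$$\sup_{L\in\mathcal L}\mathbb P\big(|T-\mathbb Ef_N(L(1))|\ge c\varrho_N\big)\ge\tfrac14 .$$

*Proof.* The upper bound follows from Theorem 4.4 i) and (4.3).

Suppose first that the second term of $\varrho_N$ is the larger one, so that $h\ge1/N$. Let $\delta=c(h/\log N)^{1/2}$, with $c$ so small that $\delta\Lambda_0e_1$ and $\delta\Lambda_1e_1$ belong to $\mathcal L$. Take $f_N(x)=(\delta/2\pi)^k\cos(2\pi x^1/\delta)$. By (3.1), its two expectations differ by a constant multiple of $\delta^k$ or more. By Proposition 3.2, the two records are within $1/N$ in total variation.

Otherwise take $f_N(x)=\sin x^1$. Compare two Brownian motions along $e_1$ with a small fixed variance and drifts $\pm c'N^{-1/2}$. The two expectations differ by a multiple of $N^{-1/2}$. The record is a function of $L$ on $[0,N]$ and of the independent vector $X(0)$, which is non-degenerate Gaussian on $\mathcal V$. The Kullback–Leibler divergence of the records is therefore $O(c'^2)$, and their total variation distance is small for small $c'$.

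In both cases the two-point argument of Step 3 in the proof of Theorem 5.1 gives the claim. ∎

**Remark 5.4.** The implication from a) to b) in Theorem 5.2 also holds for $p-q=1$, since Section 4 does not use $r\ge2$. The converse can fail in that case. For $r=1$ we have $Z_n^1=\Delta L_{n+1}$, so by Lemma 4.1 i) the reconstruction error is of order $h$, apart from the initial transient. Consequently $Nh^2\to0$ already suffices for $k=1$. We have not determined the exact condition for $p-q=1$.

## Appendix A. Auxiliary results

### A.1. An auxiliary result for Section 3

**Lemma A.1.** *For $0<h\le1$ and $\xi\in\mathcal V\setminus\{0\}$, let $u(\theta)=\langle\xi,e^{Ah\theta}b\rangle$ and $\ell=\max_{[0,1]}|u'|$. Then*
$$\ell\ge ch^{\bar p}|\xi|,\qquad\Big|\int_0^1e^{\mathrm iu(\theta)}\,d\theta\Big|\le C\ell^{-1/\bar p}.$$
*For each $\ell_0>0$ there is $c(\ell_0)>0$ such that the modulus of the integral is at most $1-c(\ell_0)$ whenever $\ell\ge\ell_0$.*

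*Proof.* Since $A$ is invertible, the vectors $Ab,\dots,A^{\bar p}b$ span $\mathcal V$. In particular $\ell>0$.

Let $\mathcal K$ be the set of real functions $y$ on $[0,1]$ with $\max|y|=1$ that solve $\det(\frac d{d\theta}I-hA)\,y=0$ for some $h\in[0,1]$. Solutions depend continuously on $h$ and on their initial data, so $\mathcal K$ is compact in $C^{\bar p}[0,1]$. By uniqueness of solutions and compactness, $\max_{j<\bar p}|y^{(j)}(\theta)|\ge c$ for all $y\in\mathcal K$ and all $\theta$.

By the Cayley–Hamilton theorem, $u'/\ell\in\mathcal K$. Hence $h^j|\langle\xi,A^jb\rangle|=|u^{(j)}(0)|\le C\ell$ for $1\le j\le\bar p$. This proves the first bound.

For the second we may assume $\ell\ge1$. The interval $[0,1]$ splits into a bounded number of subintervals, on each of which $|u^{(j)}|\ge c\ell$ for some $j\in\{1,\dots,\bar p\}$. If $j\ge2$, van der Corput's lemma [9, Chapter VIII, Proposition 2] bounds the integral over such an interval by $C_j(c\ell)^{-1/j}$. If $j=1$, integration by parts and $|u''|\le C\ell$ give the bound $C/\ell$.

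The last assertion follows from the second bound when $\ell$ is large. For $\ell$ in a compact subset of $(0,\infty)$, the modulus of the integral is a continuous function of $(\ell,u'/\ell)$ on a compact set. It is less than one there, because the phase is not constant. ∎

### A.2. An auxiliary result for Section 4

**Lemma A.2.** *There is $\eta_0>0$ such that (4.2) holds for $0<\eta\le\eta_0$, with functions $\Gamma^\pm$ that are smooth in $\eta\in[0,\eta_0]$ and $\sigma\in[0,\infty)$. These functions and each of their derivatives in $(\sigma,\eta)$ are bounded, uniformly in $\theta$. Derivatives that involve $\partial_\sigma$ are $O(e^{-c\sigma})$. Moreover, $\Gamma^+(\sigma,\theta,0)=I$.*

*Proof.* At $\tau=-\theta\eta<0$, only the forward differences contribute to $\Gamma_\eta(\tau)$. For $s\ge0$ write $\gamma(s)=s^{r-1}\tilde\gamma(s)$, where $\tilde\gamma$ is entire. Then $\Delta_\eta^\nu\gamma(-\theta\eta)$ is a linear combination of the terms
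$$\eta^{r-1-\nu}(i-\theta)^{r-1}1_{\{i\ge\theta\}}\,\tilde\gamma((i-\theta)\eta),\qquad0\le i\le\nu .$$
These are smooth in $\eta$ because $\nu\le r-1$. This defines $\Gamma^-$.

At $\tau=\sigma+\theta\eta\ge0$, the forward differences are
$$\underline B\big((e^{A\eta}-I)/\eta\big)^\nu e^{A(\sigma+\theta\eta)}E_p ,$$
and they have the required properties. The remaining part of $\Gamma_\eta(\tau)$ is $\eta\sum_{j=0}^{\sigma/\eta}\phi(j\eta)$, where $\phi(s)=\kappa(\sigma-s)\gamma(s+\theta\eta)$. Here we regard $\kappa$ and $\gamma$ as exponential polynomials on the whole line. Then $\phi$ lies in a finite-dimensional space that is invariant under differentiation and does not depend on $(\sigma,\theta,\eta)$. For small $\eta$, the Euler–Maclaurin series therefore converges to the sum, which equals
$$\int_0^\sigma\phi(s)\,ds+\eta\phi(\sigma)+\sum_{l\ge1}\frac{\mathsf b_l\eta^l}{l!}\big[\phi^{(l-1)}(\sigma)-\phi^{(l-1)}(0)\big].$$

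This expression makes sense for all $\sigma\ge0$. Its entries are finite linear combinations of entries of $\kappa^{(i)}(\sigma)$, $\gamma^{(j)}(\sigma)$ and $\int_0^\sigma\kappa(\sigma-s)\gamma^{(j)}(s)\,ds$, with coefficients analytic in $(\theta,\eta)$. Each of these functions of $\sigma$ is a constant plus a decaying exponential polynomial. This defines $\Gamma^+$ and proves the bounds. Its value at $\eta=0$ is $I$ by (4.1). ∎
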